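\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{A Minimax-Optimal Beta-Beta Achievability Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The beta-beta achievability bound of Yang, Collins, Durisi, Polyanskiy, and Poor guarantees a channel code whose size is twice the ratio of two Neyman-Pearson $\beta$ functions, each evaluated at a single point. This paper determines the best guarantee that the slopes of these two functions can provide. The new bound is the value of a one-dimensional optimal transport problem. For every code size, it equals the worst case of the optimal probability of correct decoding over all channels whose slopes are at least as favorable as the given ones. An explicit relaxation of it implies the beta-beta bound.

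The improvement is unbounded. Consider a memoryless channel with i.i.d.\ inputs, a fixed error probability, positive mutual information, and log-likelihood ratios with finite third moments. For every fixed i.i.d.\ auxiliary distribution for which both log-likelihood ratios have positive variance, the guaranteed code size increases by a factor of exact order $n^{1/4}$, where $n$ is the blocklength. A weighted version of the bound, which also uses the anti-concentration of the information density given the output, gains a further factor of order $\sqrt n$ whenever the information density is not a function of the output. A gain of order $\sqrt n$ remains when both this bound and the beta-beta bound are optimized over the auxiliary distribution.
\end{abstract}

\begin{IEEEkeywords}
Achievability bound, channel coding, finite blocklength, hypothesis testing, optimal transport.
\end{IEEEkeywords}

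\section{Introduction}

\subsection{Background}
Many achievability bounds in channel coding are stated in terms of the information density
\begin{equation}
i(X;Y)\triangleq\log\frac{\dd P_{XY}}{\dd(P_XP_Y)}(X,Y).
\end{equation}
When the codewords obey a cost or composition constraint, the output distribution $P_Y$ is often intractable, and one would like to work with a simpler distribution $Q_Y$. At the level of expectations this is done through the golden formula
\begin{equation}
I(X;Y)=D(P_{XY}\|P_XQ_Y)-D(P_Y\|Q_Y).\label{eq:golden}
\end{equation}
At finite blocklength the substitution has a price. The information density is still a difference of two log-likelihood ratios, but these are dependent, and typically only their marginal distributions are accessible.

We need some definitions to describe what is known. A channel is a random transformation $P_{Y|X}$ between standard Borel spaces. An $(M,\eps)$ code has $M$ equiprobable messages and average error probability at most $\eps$. We write $p^*(M)$ for the supremum of $1-\eps$ over all such codes. A \emph{triple} $(P_X,P_{Y|X},Q_Y)$ consists of an input distribution, a channel, and an auxiliary output distribution. For a probability measure $P$ and a $\sigma$-finite measure $Q$, the Neyman-Pearson function is
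\begin{equation}
\beta_\alpha(P,Q)\triangleq\min\Big\{\int z\,\dd Q:\ 0\le z\le1,\ \int z\,\dd P\ge\alpha\Big\}.
\end{equation}

Yang \emph{et al.}~\cite[Th.~1]{yang} proved that, for every triple and all $0<\tau<\eps<1$, there is an $(M,\eps)$ code with
\begin{equation}
\frac M2\ge\frac{\beta_\tau(P_Y,Q_Y)}{\beta_{1-\eps+\tau}(P_{XY},P_XQ_Y)}.\label{eq:bb}
\end{equation}
This $\beta\beta$ bound and a converse of the same shape~\cite[Th.~15]{pv} form a nonasymptotic counterpart of~\eqref{eq:golden}. Other random-coding bounds include those of~\cite{ppv,hke}, the Poisson-matching bound of Li and Anantharam~\cite{la}, and the error-spectrum formulas of Elkayam and Feder~\cite{ef}. The sharper ones among these require the distribution of either the information density or the pairwise error probability, and neither is determined by the two $\beta$ functions in~\eqref{eq:bb}. We ask how much the two $\beta$ functions themselves can guarantee.

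\subsection{The Best Bound Based on the Two $\beta$ Functions}
The answer is expressed through the \emph{slopes} of the triple, i.e., the left derivatives
\begin{equation}
a(u)\triangleq\frac{\partial}{\partial u}\beta_u(P_Y,Q_Y),\qquad
b(v)\triangleq\frac{\partial}{\partial v}\beta_v(P_{XY},P_XQ_Y),\qquad u,v\in(0,1).
\end{equation}
For $M\ge2$, let
\begin{equation}
\psi_M(r)\triangleq\frac rM\Big(1-\Big(1-\frac1r\Big)^{M}\Big),\qquad 1\le r<\infty
\end{equation}
with $\psi_M(r)\triangleq1/M$ for $r<1$ and $\psi_M(\infty)\triangleq1$. Theorem~\ref{thm:main} states that
\begin{equation}
p^*(M)\ge S_M(a,b)\triangleq\inf_{(U,V)}\E\Big[\psi_M\Big(\frac{a(U)}{b(V)}\Big)\Big]\label{eq:S}
\end{equation}
where the infimum is over all couplings of two random variables that are uniform on $(0,1)$. Theorem~\ref{thm:opt} states that $S_M(a,b)$ is exactly the infimum of $p^*(M)$ over all triples with slopes $\tilde a\ge a$ and $\tilde b\le b$.

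The bound has an explicit relaxation, in which the choice of a single $\tau$ in~\eqref{eq:bb} is replaced by an integral over $\tau$. Define
\begin{equation}
J(m)\triangleq\int_0^m\frac{a(\tau)}{b(1-m+\tau)}\,\dd\tau,\qquad
F(t)\triangleq\inf_{0\le m\le1}\{1-m+tJ(m)\},\quad t>0\label{eq:JF}
\end{equation}
and let $T_M$ be the minimum of $M-1$ independent uniform random variables on $(0,1)$. Then $S_M(a,b)\ge\E[F(T_M)]$, and this weaker bound already implies~\eqref{eq:bb}.

By Theorem~\ref{thm:opt}, a better guarantee needs more information than bounds on the two slopes. Theorem~\ref{thm:w} identifies one kind of information that helps. If $w(y)$ bounds the concentration of $i(X;Y)$ given $Y=y$, then the explicit bound remains true with $\beta_u(P_Y,Q_Y/w)$ in place of $\beta_u(P_Y,Q_Y)$.

\subsection{Applications}
In Section~\ref{sec:gain} we measure the improvement for $n$-fold product triples at a fixed $\eps$. We assume finite third moments and positive mutual information.
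\begin{itemize}
\item If both log-likelihood ratios have positive variance, then the logarithm of the code size given by~\eqref{eq:S} exceeds that given by~\eqref{eq:bb}, for the same triple, by $\frac14\log n+O(1)$.
\item If $i(X;Y)$ is not a function of $Y$, then the weighted bound gains a further $\frac12\log n-O(1)$. With $Q_Y=P_Y$, it exceeds~\eqref{eq:bb} by at least $\frac12\log n-O(1)$ even after~\eqref{eq:bb} is optimized over all auxiliary distributions.
\end{itemize}
We also establish the $\frac14\log n$ gain for spherical inputs on the Gaussian channel with a noise-only auxiliary distribution. In that example $P_Y$ is not a product distribution.

\subsection{Notation}
Logarithms are natural, $x_+\triangleq\max\{x,0\}$, $0/0\triangleq0$, and $x/0\triangleq\infty$ for $x>0$. The standard normal density is $\phi$, and $Q^{-1}$ is the inverse of the standard normal tail function. We write $f_n\asymp g_n$ if $f_n/g_n$ stays between two positive constants for large $n$. The variable $T_M$ is independent of all other random variables.

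By $\dd Q/\dd P$ we mean the density of the part of $Q$ that is absolutely continuous with respect to $P$. By the Neyman-Pearson lemma, $\beta_\alpha(P,Q)$ is the integral over $(0,\alpha)$ of the left-continuous quantile function of $\dd Q/\dd P$ under $P$. Thus, with $(X,Y)\sim P_{XY}$, the slopes $a$ and $b$ are the quantile functions of
\begin{equation}
A\triangleq\frac{\dd Q_Y}{\dd P_Y}(Y)\qquad\text{and}\qquad B\triangleq\frac{\dd(P_XQ_Y)}{\dd P_{XY}}(X,Y).
\end{equation}
We set $i=+\infty$ on a $P_XP_Y$-null set that carries the singular part of $P_{XY}$, and we write $\rho\triangleq e^{-i(X;Y)}$. Then $\rho$ is a version of $\dd(P_XP_Y)/\dd P_{XY}$, and the chain rule gives
\begin{equation}
B=A\rho\quad\text{a.s.}\label{eq:chain}
\end{equation}

\section{The Optimal $\beta\beta$ Achievability Bound}

\subsection{Achievability}
\begin{thm}\label{thm:main}
For every triple and every integer $M\ge2$, there exists an $(M,\eps)$ code with
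\begin{equation}
1-\eps\ \ge\ S_M(a,b)\ \ge\ \E[F(T_M)].\label{eq:main}
\end{equation}
\end{thm}

The proof rests on two lemmas. We draw $M$ codewords $C_1,\dots,C_M$ independently from $P_X$ and attach an independent uniform tag on $(0,1)$ to each. The decoder selects the codeword with the largest $i(C_j;y)$ and breaks ties in favor of the smallest tag. Let $s(y)$ be the probability of correct decoding given $Y=y$, averaged over the codewords and tags. Some realization of the codewords and tags is a code with $1-\eps\ge\E[s(Y)]$.

\begin{lemma}\label{lem:rc}
For $P_Y$-almost every $y$, we have $s(y)\ge\E[\psi_M(1/\rho)\mid Y=y]$.
\end{lemma}
\begin{IEEEproof}
Let $L_j\triangleq e^{i(\bar X_j;y)}$, where $\bar X_1,\dots,\bar X_M$ are independent with distribution $P_X$. For almost every $y$, these variables are finite a.s., and $e^{i(\cdot\,;y)}$ is the density of the absolutely continuous part of $P_{X|Y=y}$ with respect to $P_X$. In particular, $\mu\triangleq\E[L_1]\le1$. A transmitted codeword with $\rho=0$ is decoded correctly a.s. A change of measure on $\{\rho>0\}$ and the symmetry among the codewords give
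\begin{align}
s(y)&=\PP[\rho=0\mid Y=y]+\tfrac1M\E\big[\max\nolimits_jL_j\big]\\
\E[\psi_M(1/\rho)\mid Y=y]&=\PP[\rho=0\mid Y=y]+\E[L_1\psi_M(L_1)].
\end{align}
Let $g(q)\triangleq1-(1-q)^{M-1}$. We have $Mr\psi_M(r)=r$ for $r\le1$, and $Mr\psi_M(r)=r+r(r-1)g(1/r)$ for $r>1$. Hence it suffices to show that
\begin{equation}
\E\big[\max\nolimits_jL_j\big]-\mu\ \ge\ \E\big[L_1(L_1-1)g(1/L_1);\,L_1>1\big].\label{eq:max}
\end{equation}
The right-hand side is linear in the distribution of $L_1$. The left-hand side is concave in it, because
\begin{equation}
\E\big[\max\nolimits_jL_j\big]=\int_0^\infty\big(1-\PP[L_1\le t]^M\big)\dd t .
\end{equation}
Every distribution with mean $\mu$ is a mixture of distributions with mean $\mu$ that are supported on at most two points~\cite[Ch.~14]{kal}. By Jensen's inequality, we may therefore assume that $L_1=z$ with probability $q$ and $L_1=x$ otherwise, where $0\le x\le\mu\le z$. The left-hand side of~\eqref{eq:max} is then
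\begin{equation}
(z-x)(1-q)g(q)=(z-\mu)g(q).
\end{equation}
If $z\le1$, the right-hand side of~\eqref{eq:max} is zero. If $z>1$, it equals $(z-1)\,qz\,g(1/z)$. Since $qz\le\mu\le1$ and $g$ is concave with $g(0)=0$, we have $qz\,g(1/z)\le g(q)$. Together with $z-1\le z-\mu$, this proves~\eqref{eq:max}.
\end{IEEEproof}

\begin{lemma}\label{lem:ot}
Let $a,b:(0,1)\to[0,\infty)$ be nondecreasing. For every $t>0$,
\begin{equation}
\inf_{(U,V)}\E\Big[\min\Big\{1,\frac{t\,a(U)}{b(V)}\Big\}\Big]=F(t).\label{eq:ot}
\end{equation}
\end{lemma}
\begin{IEEEproof}
For every coupling and every event $\mathcal D$ of probability $m$,
\begin{align}
\E\Big[\frac{a(U)}{b(V)};\mathcal D\Big]
&=\int_0^\infty\!\!\int_0^\infty\PP\big[\mathcal D,\ a(U)>x,\ 1/b(V)>z\big]\,\dd x\,\dd z\\
&\ge\int_0^\infty\!\!\int_0^\infty\big(m-\PP[a(U)\le x]-\PP[1/b(V)\le z]\big)_+\dd x\,\dd z\label{eq:frechet}\\
&=J(m).\label{eq:isJ}
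\end{align}
Here, \eqref{eq:frechet} is the union bound. To verify~\eqref{eq:isJ}, note that~\eqref{eq:frechet} does not depend on the coupling, and take $V=U+1-m$ modulo $1$ and $\mathcal D=\{U<m\}$. As subsets of the range $(0,m)$ of $U$, the event $\{a(U)\le x\}$ is an initial interval and the event $\{1/b(V)\le z\}$ is a final interval. So~\eqref{eq:frechet} holds with equality for this choice, and the expectation on the left is $J(m)$.

For an arbitrary coupling, the choice $\mathcal D=\{t\,a(U)/b(V)<1\}$ now shows that the expectation in~\eqref{eq:ot} is at least $1-m+tJ(m)\ge F(t)$. Conversely, for each $m$, the shift coupling above makes it at most $1-m+tJ(m)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Since $\PP[T_M>t]=(1-t)_+^{M-1}$, an integration gives
\begin{equation}
\psi_M(r)=\E\big[\min\{1,T_M\max\{1,r\}\}\big],\qquad 0\le r\le\infty.\label{eq:mix}
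\end{equation}
In particular, $\psi_M$ is nondecreasing. By~\eqref{eq:chain}, $1/\rho\ge A/B$. Since $a$ and $b$ are the quantile functions of $A$ and $B$, we can write $(A,B)=(a(U),b(V))$ for some coupling $(U,V)$, using extra randomness at the atoms. Lemma~\ref{lem:rc} thus yields $\E[s(Y)]\ge S_M(a,b)$. For the second inequality in~\eqref{eq:main}, use $\psi_M(r)\ge\E[\min\{1,T_Mr\}]$ and apply Lemma~\ref{lem:ot} conditionally on $T_M$.
\end{IEEEproof}

\begin{rem}
Since $\E[T_M]=1/M$, Jensen's inequality in~\eqref{eq:mix} gives $\psi_M(r)\le\min\{1,r/M\}+1/M$. By Lemma~\ref{lem:ot}, the function $F$ therefore also bounds $S_M$ from above:
\begin{equation}
S_M(a,b)\le F(1/M)+1/M.\label{eq:upper}
\end{equation}
\end{rem}

\begin{rem}
The explicit bound does not require $\beta_\tau(P_Y,Q_Y)$ to be known exactly. Let $\tau(z)$ be the length of the initial interval $\{\tau\in(0,m):1/b(1-m+\tau)>z\}$. Then $J(m)=\int_0^\infty\beta_{\tau(z)}(P_Y,Q_Y)\,\dd z$. Hence the bound remains valid if $a$ is replaced by the slope of any smaller $\beta$ function, such as the one obtained by data processing for fading channels in~\cite[Sec.~V-B]{yang}.
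\end{rem}

\subsection{Optimality}
\begin{thm}\label{thm:opt}
Let $a$ and $b$ be the slopes of some triple, and let $\mathcal C(a,b)$ be the class of all triples whose slopes satisfy $\tilde a\ge a$ and $\tilde b\le b$. For every $M\ge2$,
\begin{equation}
\inf_{\mathcal C(a,b)}p^*(M)=S_M(a,b).
\end{equation}
The infimum does not change if we require $\tilde a=a$. If $\sup b\le\inf a$, it does not change if we require both $\tilde a=a$ and $\tilde b=b$.
\end{thm}
\begin{IEEEproof}
Theorem~\ref{thm:main} and the monotonicity of $\psi_M$ give $p^*(M)\ge S_M(a,b)$ throughout $\mathcal C(a,b)$. For the reverse inequality, fix a coupling $(U,V)$ and set
\begin{equation}
p\triangleq\frac1{\max\{1,a(U)/b(V)\}}\in[0,1].
\end{equation}
We shall build a channel that confines the input to a randomly scattered set of measure $p$.

The input alphabet is the circle $\mathbb R/\mathbb Z$, divided into $N>M$ half-open cells of equal length. Let $\Pi$ be a uniformly random permutation of the cells, acting on each cell by translation, and let $Z$ be uniform on $(0,1)$. The variables $(U,V)$, $\Pi$, and $Z$ are independent of each other and of the input. On input $x$, the output is
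\begin{equation}
Y=(U,V,\Pi,\Theta),\qquad\Theta=\Pi(x)+pZ\pmod1.
\end{equation}
Let $P_X$ be uniform. Under $P_Y$, the variable $\Theta$ is uniform and independent of $(U,V,\Pi)$. Given $(X,U,V,\Pi)$, it is uniform on an arc of length $p$. Hence $\rho=p$, also when $p=0$. Let $Q_Y$ have density $a(U)$ with respect to $P_Y$, and put the remaining mass $1-\int_0^1a(u)\dd u$ on an extra output symbol that the channel never produces. Then $A=a(U)$ and, by~\eqref{eq:chain},
\begin{equation}
B=a(U)p=\min\{a(U),b(V)\}.
\end{equation}
So this triple has $\tilde a=a$ and $\tilde b\le b$, and it has $\tilde b=b$ if $\sup b\le\inf a$.

Now take any codewords $c_1,\dots,c_M$. Given $(U,V,\Pi)$ with $p>0$, every decoder is correct with probability at most
\begin{equation}
\frac1{Mp}\int_0^1\mathbf 1\big\{\Pi(c_j)\in[\vartheta-p,\vartheta]\text{ for some }j\big\}\,\dd\vartheta.
\end{equation}
For a fixed $\vartheta$, the arc $[\vartheta-p,\vartheta]$ meets at most $pN+2$ cells, and the codewords occupy at most $M$ cells. Revealing the images of the latter one at a time, we see that all of them miss the arc with probability at least $(1-p-(M+1)/N)_+^M$. Therefore
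\begin{equation}
p^*(M)\le\E\Big[\min\Big\{1,\frac{1-(1-p-(M+1)/N)_+^M}{Mp}\Big\}\Big]
\end{equation}
where the minimum equals $1$ if $p=0$. By dominated convergence, the right-hand side tends to $\E[\psi_M(1/p)]=\E[\psi_M(a(U)/b(V))]$ as $N\to\infty$. Taking the infimum over couplings completes the proof.
\end{IEEEproof}

\begin{rem}
Consider any lower bound on $p^*(M)$ that holds for all triples, depends on the triple only through the two $\beta$ functions, and does not get worse when $\beta_\alpha(P_{XY},P_XQ_Y)$ is decreased pointwise. The bound~\eqref{eq:bb} is of this kind. By Theorem~\ref{thm:opt}, no such bound exceeds $S_M(a,b)$ for any triple or any $M\ge2$.
\end{rem}

\subsection{A Weighted Bound}
On the channels constructed above, the information density is a function of the output. The following quantity measures how far a channel is from having this property:
\begin{equation}
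\theta(y)\triangleq\min\Big\{1,\ 2\sup_{x\in\mathbb R}\E\big[e^{-|i(X;Y)-x|}\,\big|\,Y=y\big]\Big\}.\label{eq:theta}
\end{equation}
It does not change when a function of $y$ is added to $i$.

\begin{thm}\label{thm:w}
Fix a triple and a measurable function $w$ with values in $(0,1]$ such that $w(Y)\ge\theta(Y)$ a.s. Let $a_w$ be the slope of $u\mapsto\beta_u(P_Y,Q_Y/w)$, and define $J_w$ and $F_w$ by~\eqref{eq:JF} with $a_w$ in place of $a$. For every $M\ge2$, there exists an $(M,\eps)$ code with
\begin{equation}
1-\eps\ge\E[F_w(T_M)].
\end{equation}
\end{thm}
\begin{IEEEproof}
We use the same random code. Fix $y$, write $w=w(y)$, and let all probabilities up to~\eqref{eq:rank} be conditional on $Y=y$. Let $\nu$ be the distribution of $\rho$. For an independent codeword $\bar X$, the distribution of $e^{-i(\bar X;y)}$ restricted to $[0,\infty)$ is $\bar\nu(\dd r)=r\,\nu(\dd r)$. If the transmitted codeword has tag $\xi$, then one competitor is preferred to it with conditional probability
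\begin{equation}
K\triangleq\bar\nu([0,\rho))+\xi\,\bar\nu(\{\rho\}).
\end{equation}
Thus $s(y)=\E[(1-K)^{M-1}]=\PP[K\le T_M]$. We claim that
\begin{equation}
\PP[K\le t]\ge\E\Big[\min\Big\{1,\frac t{w\rho}\Big\}\Big],\qquad0<t<1.\label{eq:rank}
\end{equation}
The theorem follows from this claim. Indeed, $1/(w(Y)\rho)\ge(A/w(Y))/B$, and $A/w(Y)$ has quantile function $a_w$. Hence, by Lemma~\ref{lem:ot}, the average over $Y$ of the right-hand side of~\eqref{eq:rank} is at least $F_w(t)$.

We prove~\eqref{eq:rank}, again conditionally on $Y=y$. If $\bar\nu([0,\infty))\le t$, its left-hand side is $1$. Otherwise, choose $c\in(0,\infty)$ and $\zeta\in[0,1]$ with $\bar\nu([0,c))+\zeta\bar\nu(\{c\})=t$. Then
\begin{equation}
\PP[K\le t]\ge\nu([0,c))+\zeta\nu(\{c\})=\frac tc+\E[(1-\rho/c)_+].
\end{equation}
Set $d\triangleq t/w$. It remains to show that $\E[k(\rho)]\le w$, where
\begin{equation}
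k(r)\triangleq\frac cd\Big(\min\Big\{1,\frac dr\Big\}+\min\Big\{1,\frac rc\Big\}-1\Big).
\end{equation}
Since $x+z-1\le xz$ for $x,z\in[0,1]$, we have $k\le1$. We also have $k(0)=0$ and, for $r>0$,
\begin{equation}
k(r)\le e^{-|\log(r/c)|}+e^{-|\log(r/d)|}.\label{eq:k}
\end{equation}
To check~\eqref{eq:k}, we distinguish four cases.
\begin{itemize}
\item If $r\le\min\{c,d\}$, then $k(r)=r/d$.
\item If $r\ge\max\{c,d\}$, then $k(r)=c/r$.
\item If $c<r<d$, then $k(r)=c/d\le c/r$.
\item If $d<r<c$, then the right-hand side of~\eqref{eq:k} is $r/c+d/r$. Either this exceeds $1\ge k(r)$, or $k(r)\le0$.
\end{itemize}
The two bounds on $k$ give $\E[k(\rho)]\le\theta(y)\le w$.
\end{IEEEproof}

\section{Relation to Earlier Bounds}

\subsubsection{The $\beta\beta$ bound~\cite[Th.~1]{yang}}
Fix $0<\tau<\eps$ and $\alpha=1-\eps+\tau$. Abbreviate the numerator and the denominator of~\eqref{eq:bb} as $\beta^{Y}_\tau$ and $\beta^{XY}_\alpha$. We may assume that $\beta^Y_\tau>0$. With $\lambda\triangleq1/a(\tau)$, we have, for every $x\ge0$,
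\begin{equation}
\E[(1-\lambda xB)_+]-\E[(1-\lambda A)_+]\ge(\alpha-\lambda x\beta_\alpha^{XY})-(\tau-\lambda\beta_\tau^Y).\label{eq:hockey}
\end{equation}
Here, the first expectation is bounded by integrating $1-\lambda xb(v)$ over $(0,\alpha)$, and the second is evaluated exactly. The right-hand side is at least $1-\eps$ whenever $x\beta_\alpha^{XY}\le\beta_\tau^Y$.

The elementary inequality
\begin{equation}
\min\{1,rr'\}\ge\min\{1,r\}-(1-r')_+,\qquad r,r'\ge0\label{eq:elem}
\end{equation}
and Lemma~\ref{lem:ot} give $F(t)\ge\E[\min\{1,t/(\lambda B)\}]-\E[(1-\lambda A)_+]$. By Bernoulli's inequality, for $z>0$,
\begin{equation}
\E[\min\{1,T_M/z\}]=\frac1z\int_0^z(1-t)_+^{M-1}\dd t\ge\Big(1-\frac{M-1}2z\Big)_+
\end{equation}
and the inequality is strict if $M\ge3$. Using~\eqref{eq:hockey} with $x=(M-1)/2$, we conclude that $\E[F(T_M)]\ge1-\eps$ whenever $(M-1)\beta_\alpha^{XY}\le2\beta_\tau^Y$. Thus the explicit bound in~\eqref{eq:main} implies~\eqref{eq:bb}. Moreover, it gives an error probability strictly below $\eps$ if $M\ge3$ and $b$ is not identically zero.

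\subsubsection{The dependence-testing and Poisson-matching bounds}
Applying~\eqref{eq:elem} with $r=x\rho$ and $r'=\lambda A$, and using~\eqref{eq:chain} and~\eqref{eq:hockey}, we obtain
\begin{equation}
\PP[i(X;Y)>\log x]\ge\E[(1-x\rho)_+]\ge1-\eps\label{eq:dt}
\end{equation}
for every $x>0$ with $x\beta_\alpha^{XY}\le\beta_\tau^Y$. So no choice of $Q_Y$ takes~\eqref{eq:bb} beyond the dependence-testing bound $1-\eps\ge\E[(1-\frac{M-1}2\rho)_+]$ of~\cite{ppv}.

For $Q_Y=P_Y$, Theorem~\ref{thm:main} reduces to the average of Lemma~\ref{lem:rc}, namely
\begin{equation}
1-\eps\ge\E\Big[\frac1M\sum_{j=0}^{M-1}(1-\rho)_+^j\Big]\ge\E\big[(1-\rho)_+^{(M-1)/2}\big].
\end{equation}
Li and Anantharam~\cite[Th.~1]{la} obtained the last expression with exponent $(M+1)/2$, and the powers $(1-\rho)_+^j$, indexed from $j=1$, arise from their generalized Poisson matching lemma. Lemma~\ref{lem:rc} is thus only a small sharpening of their result. The sharpening is what makes Theorem~\ref{thm:opt} an equality.

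\subsubsection{Bounds based on the pairwise error probability}
Theorems~\ref{thm:main} and~\ref{thm:w} are lower bounds on the performance of random coding. They therefore do not improve on the exact random-coding formula~\cite[Th.~15]{ppv} when the latter can be evaluated. The representation of that formula through the randomized rank $K$ is taken from Elkayam and Feder~\cite{ef}; see also~\cite{hke}. The idea of gaining a factor $\sqrt n$ from conditional anti-concentration goes back to Polyanskiy~\cite[Th.~53]{thesis}, and it also underlies~\cite{tt-awgn} and the third-order estimate in~\cite{ef}. Theorem~\ref{thm:w} turns it into a one-shot statement that is compatible with an arbitrary $Q_Y$.

\subsubsection{Extremal couplings and channels}
The shift coupling in Lemma~\ref{lem:ot} is the one that arises in the bounds of Makarov~\cite{mak} and R\"uschendorf~\cite{rus} on the distribution of a sum with given marginals. Channels that output a random set containing the input were used by Barman and Fawzi~\cite{bf} to show that their factor $1-e^{-1}$ between ordinary and nonsignaling codes is tight. The construction in Theorem~\ref{thm:opt} adapts this idea so as to realize prescribed slopes.

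\section{The Gain at Large Blocklength}\label{sec:gain}

\subsection{Memoryless Channels}
Fix a triple with $P_{XY}\ll P_XQ_Y$, and let
\begin{equation}
\jmath_0\triangleq\log\frac{\dd P_Y}{\dd Q_Y}(Y),\qquad\jmath_1\triangleq\log\frac{\dd P_{XY}}{\dd(P_XQ_Y)}(X,Y).
\end{equation}
Denote their means by $D_0,D_1$ and their variances by $\sigma_0^2,\sigma_1^2$. The mutual information is $I=D_1-D_0$. For $0<m<1$, set
\begin{equation}
\Delta(m)\triangleq\inf_{0<\tau<m}\big\{\sigma_0Q^{-1}(\tau)+\sigma_1Q^{-1}(m-\tau)\big\},\qquad G_n(m)\triangleq nI-\sqrt n\,\Delta(m).
\end{equation}
For the $n$-fold product of the triple, let $M_{\beta\beta}$ be twice the supremum over $\tau$ of the ratio in~\eqref{eq:bb}. Let $M_S$ and $M_F$ be the largest $M$ for which $S_M(a,b)\ge1-\eps$ and $\E[F(T_M)]\ge1-\eps$, respectively.

\begin{thm}\label{thm:asy}
Fix $0<\eps<1$. Assume that $\jmath_0$ and $\jmath_1$ have finite third absolute moments, that $I>0$ and $\sigma_1>0$, and that either $\sigma_0>0$ or $Q_Y=P_Y$. Let $\kappa=1/4$ in the first case and $\kappa=0$ in the second. Then
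\begin{align}
\log M_{\beta\beta}&=G_n(\eps)+O(1)\label{eq:a1}\\
\log M_S=\log M_F+O(1)&=G_n(\eps)+\kappa\log n+O(1).\label{eq:a2}
\end{align}
If, in addition, $i(X;Y)$ is not a.s.\ a function of $Y$, then Theorem~\ref{thm:w} with a suitable weight yields $(M,\eps)$ codes with
\begin{equation}
\log M\ge G_n(\eps)+\big(\kappa+\tfrac12\big)\log n-O(1).\label{eq:a3}
\end{equation}
Finally, if $\sigma^2\triangleq\mathrm{Var}[i(X;Y)]>0$, then optimizing~\eqref{eq:bb} over all auxiliary distributions, with the input distribution $P_X^n$ held fixed, gives
\begin{equation}
\sup_{Q_{Y^n}}\log M_{\beta\beta}=nI-\sqrt n\,\sigma Q^{-1}(\eps)+O(1).\label{eq:a4}
\end{equation}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:asy}.
\end{IEEEproof}

Two consequences deserve mention.
\begin{itemize}
\item By Theorem~\ref{thm:opt}, $M_S$ is the largest $M$ for which $p^*(M)\ge1-\eps$ throughout $\mathcal C(a,b)$. Hence, when $\sigma_0>0$, the first two terms given by~\eqref{eq:bb} are optimal for this class, and the optimal third-order term is $\frac14\log n$.
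\item Consider a discrete memoryless channel with positive $\eps$-dispersion and an input distribution that achieves both the capacity and the $\eps$-dispersion. If $i(X;Y)$ is not a function of $Y$, then~\eqref{eq:a3} with $Q_Y=P_Y$ recovers the third-order term $\frac12\log n$ of~\cite[Th.~53]{thesis}, which is optimal by~\cite{tt-dmc}. By~\eqref{eq:a4}, the bound~\eqref{eq:bb} with the same input distribution cannot reach this term.
\end{itemize}

\subsection{AWGN Channel With Spherical Inputs}
Consider the complex additive white Gaussian noise (AWGN) channel $Y^n=X^n+Z^n$ with $Z^n\sim\mathcal{CN}(0,\mathsf I_n)$. Let $X^n$ be uniform on the sphere $\|x^n\|^2=nP$, and let $Q_{Y^n}=\mathcal{CN}(0,\mathsf I_n)$. This is the triple used in the wideband analysis of~\cite{yang}. Here we keep $P$ fixed.

\begin{cor}\label{cor:awgn}
For fixed $P>0$ and $0<\eps<1$, this triple satisfies~\eqref{eq:a1} and~\eqref{eq:a2} with
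\begin{equation}
\kappa=\tfrac14,\qquad I=\log(1+P),\qquad\sigma_0=\frac{P\sqrt{1+2P}}{1+P},\qquad\sigma_1=\sqrt{2P}.
\end{equation}
\end{cor}
\begin{IEEEproof}
See Appendix~\ref{app:awgn}.
\end{IEEEproof}

\section{Concluding Remarks}
The two $\beta$ functions in~\eqref{eq:bb} specify the marginal distributions of two likelihood ratios. We have shown that the coding guarantee provided by their slopes is set by the least favorable coupling of these ratios, and that there are channels on which no code does appreciably better. The $\beta\beta$ bound can fall short of this guarantee by an unbounded factor. An anti-concentration estimate improves the guarantee further, and it enters only as a weight on the auxiliary distribution.

Two questions remain open. First, Theorem~\ref{thm:opt} identifies the worst case over triples with \emph{exactly} the given $\beta$ functions only when $\sup b\le\inf a$. In general, the constraint $\E[B\mid Y]\le A$ excludes some couplings, which a bound that is not monotone in $b$ might exploit. Second, we do not claim that Theorem~\ref{thm:w} makes the best possible use of the weight $w$.

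\appendices
\section{Proof of Theorem~\ref{thm:asy}}\label{app:asy}
Throughout, $a$, $b$, $J$, and $F$ refer to the $n$-fold product triple. Fix $\delta>0$ such that $\mathcal N\triangleq[\eps-\delta,\eps+\delta]\subset(0,1)$. The main step is to show that $\Delta$ is continuously differentiable with $\Delta'<0$, and that
\begin{equation}
J(m)\asymp n^{\kappa-1/2}e^{G_n(m)}\qquad\text{uniformly in }m\in\mathcal N.\label{eq:Jasy}
\end{equation}
We obtain~\eqref{eq:a1} and~\eqref{eq:a4} along the way, and then deduce~\eqref{eq:a2} and~\eqref{eq:a3}.

\subsection{The Slopes}
By the Berry-Esseen theorem~\cite[Sec.~XVI.5]{feller}, the distribution function of a standardized sum of $n$ i.i.d.\ variables with a finite third absolute moment is uniformly within $O(n^{-1/2})$ of the normal one. Hence, uniformly for $u$ in compact subsets of $(0,1)$,
\begin{equation}
\begin{split}
\log a(u)&=-nD_0-\sqrt n\,\sigma_0Q^{-1}(u)+O(1)\\
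\log b(u)&=-nD_1-\sqrt n\,\sigma_1Q^{-1}(u)+O(1).
\end{split}\label{eq:quant}
\end{equation}
If $Q_Y=P_Y$, then $a\equiv1$. On $[u/2,u]$, the derivative of $Q^{-1}$ lies between two negative constants, so $\int_{u/2}^ub\asymp b(u)/\sqrt n$. The integral over $(0,u/2)$ is at most $b(u/2)$, which is negligible. The same argument applies to $a$ if $\sigma_0>0$. Thus, with the same uniformity,
\begin{equation}
\beta_u^{XY}\asymp b(u)/\sqrt n,\qquad\text{and}\qquad\beta_u^Y\asymp a(u)/\sqrt n\ \text{ if }\sigma_0>0.\label{eq:betas}
\end{equation}

\subsection{The Case $\sigma_0>0$}
Let $h(m,\tau)\triangleq\sigma_0z_0+\sigma_1z_1$, where $z_0=Q^{-1}(\tau)$ and $z_1=Q^{-1}(m-\tau)$. As a function of $\tau$, it tends to $+\infty$ at both ends of $(0,m)$. At a critical point we have $\sigma_0/\phi(z_0)=\sigma_1/\phi(z_1)$, and so
\begin{equation}
\frac{\partial^2h}{\partial\tau^2}=\frac{\sigma_0}{\phi(z_0)}\Big(\frac{z_0}{\phi(z_0)}+\frac{z_1}{\phi(z_1)}\Big)>0.
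\end{equation}
The inequality holds because $m<1$ implies $z_0+z_1>0$, and because $z/\phi(z)$ is odd and increasing. Every critical point is thus a nondegenerate minimum, so there is exactly one, which we call $\tau^*(m)$. By the implicit function theorem it is smooth in $m$, and $\Delta'(m)=-\sigma_1/\phi(z_1)<0$.

Choose $\tau_0>0$ so small that, for all $m\in\mathcal N$, we have $\tau^*(m)\in[2\tau_0,m-2\tau_0]$ and
\begin{equation}
\min\big\{\sigma_0Q^{-1}(\tau_0)+\sigma_1Q^{-1}(m),\ \sigma_0Q^{-1}(m)+\sigma_1Q^{-1}(\tau_0)\big\}\ge\Delta(m)+1.\label{eq:ends}
\end{equation}
For $\tau\in[\tau_0,m-\tau_0]$, \eqref{eq:quant} and~\eqref{eq:betas} give
\begin{equation}
\frac{a(\tau)}{b(1-m+\tau)}\asymp\frac{\beta^Y_\tau}{\beta^{XY}_{1-m+\tau}}\asymp e^{nI-\sqrt n\,h(m,\tau)}.\label{eq:mid}
\end{equation}
By monotonicity, the first ratio is at most $a(\tau_0)/b(1-m)$ for $\tau<\tau_0$, and at most $a(m)/b(1-\tau_0)$ for $\tau>m-\tau_0$. The second ratio obeys the analogous bounds. By~\eqref{eq:ends}, both ratios are $O(e^{G_n(m)-\sqrt n})$ on these two ranges. Taking the supremum over $\tau$ at $m=\eps$ proves~\eqref{eq:a1}.

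On $[\tau_0,m-\tau_0]$, the difference $h(m,\tau)-\Delta(m)$ lies between two positive multiples of $(\tau-\tau^*(m))^2$, uniformly in $m\in\mathcal N$ by compactness. Integrating~\eqref{eq:mid} over $\tau$ therefore gives $J(m)\asymp n^{-1/4}e^{G_n(m)}$, which is~\eqref{eq:Jasy}.

\subsection{The Case $Q_Y=P_Y$ and Proof of~\eqref{eq:a4}}
Here $\sigma_1=\sigma$ and $\Delta(m)=\sigma Q^{-1}(m)$. The argument that led to~\eqref{eq:betas}, applied to the nonincreasing function $1/b$, gives
\begin{equation}
J(m)=\int_{1-m}^1\frac{\dd v}{b(v)}\asymp\frac1{\sqrt n\,b(1-m)}\asymp n^{-1/2}e^{G_n(m)}
\end{equation}
which is~\eqref{eq:Jasy}. Since $\beta^Y_\tau=\tau$, the choice $\tau=n^{-1/2}$ and~\eqref{eq:betas} show that $\log M_{\beta\beta}\ge G_n(\eps)-O(1)$.

Conversely, let $Q_{Y^n}$ be arbitrary. By~\eqref{eq:dt}, $\PP[i(X^n;Y^n)>\log x]\ge1-\eps$ for all $0<x<M_{\beta\beta}/2$. The Berry-Esseen theorem then gives $\log M_{\beta\beta}\le nI-\sqrt n\,\sigma Q^{-1}(\eps)+O(1)$, with a constant that does not depend on $Q_{Y^n}$. This proves~\eqref{eq:a1} in the present case. It also proves~\eqref{eq:a4}, since $i(X;Y)=\jmath_1-\jmath_0$ has a finite third absolute moment.

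\subsection{Proof of~\eqref{eq:a2}}\label{app:size}
Suppose that $S_M(a,b)\ge1-\eps$. By~\eqref{eq:upper}, $1-\eps\le1-m+(J(m)+1)/M$ for every $m$. Choosing $m=\eps+n^{-1/2}$ and using~\eqref{eq:Jasy} and $I>0$, we get
\begin{equation}
M_F\le M_S\le\sqrt n\,\big(J(\eps+n^{-1/2})+1\big)=O\big(n^\kappa e^{G_n(\eps)}\big).
\end{equation}

For the lower bound, choose $c,c_1>0$ such that $-\Delta'\ge c$ and $J(m)\ge c_1n^{\kappa-1/2}e^{G_n(m)}$ on $\mathcal N$ for large $n$. Set
\begin{equation}
\eps'\triangleq\eps-\frac{1+c^{-2}}{\sqrt n},\qquad M\triangleq\big\lfloor c_1n^\kappa e^{G_n(\eps')}\big\rfloor.
\end{equation}
For large $n$ we have $\eps'\in\mathcal N$ and $M\ge2$, and $\log M=G_n(\eps)+\kappa\log n+O(1)$. We bound $1-F(t)=\sup_m\{m-tJ(m)\}$ on three ranges of $m$.

For $m\le\eps'$, we have $m-tJ(m)\le\eps'$. For $m\in[\eps',\eps+\delta]$, write $m=\eps'+x/\sqrt n$. Then $J(m)\ge Me^{cx}/\sqrt n$, and maximizing over $x\ge0$ gives
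\begin{equation}
m-tJ(m)\le\eps'+\frac{x-Mte^{cx}}{\sqrt n}\le\eps'+\frac1{c\sqrt n}\Big(\log\frac1{cMt}\Big)_+.
\end{equation}
For $m>\eps+\delta$, we have $J(m)\ge Me^{c\delta\sqrt n}/\sqrt n$, because $J$ is nondecreasing by~\eqref{eq:JF}. Altogether,
\begin{equation}
1-F(t)\le\eps'+\frac1{c\sqrt n}\Big(\log\frac1{cMt}\Big)_++\mathbf 1\big\{Mt<\sqrt n\,e^{-c\delta\sqrt n}\big\}.
\end{equation}
The union bound gives $\PP[MT_M\le z]\le z$ for all $z>0$. Consequently, $\E[(\log\frac1{cMT_M})_+]\le\int_0^\infty c^{-1}e^{-x}\dd x=1/c$, and
\begin{equation}
1-\E[F(T_M)]\le\eps'+\frac1{c^2\sqrt n}+\sqrt n\,e^{-c\delta\sqrt n}\le\eps
\end{equation}
for large $n$. Hence $M_F\ge M$, which proves~\eqref{eq:a2}.

\subsection{Proof of~\eqref{eq:a3}}
We use the Kolmogorov-Rogozin inequality~\cite[Ch.~2]{petrov}. It states that if $\xi_1,\dots,\xi_n$ are independent, $\ell>0$, and $q_k=\sup_x\PP[x\le\xi_k\le x+\ell]$, then
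\begin{equation}
\sup_x\PP\Big[x\le\sum_k\xi_k\le x+\ell\Big]\le C_0\Big(\sum_k(1-q_k)\Big)^{-1/2}\label{eq:kr}
\end{equation}
for an absolute constant $C_0$.

Let $q(y)\triangleq\sup_x\PP[x\le i(X;Y)\le x+\ell\mid Y=y]$. Since $i(X;Y)$ is not a function of $Y$, we can fix $\ell$ so small that $\gamma\triangleq1-\E[q(Y)]>0$. By Hoeffding's inequality, the set
\begin{equation}
\mathcal G\triangleq\Big\{y^n:\sum_k(1-q(y_k))\ge n\gamma/2\Big\}
\end{equation}
has probability at least $1-\eta_n$, where $\eta_n\triangleq e^{-n\gamma^2/2}$. Given $Y^n$, the variables $i(X_k;Y_k)$ are independent. Splitting the real line into intervals of length $\ell$ and applying~\eqref{eq:kr}, we find that on $\mathcal G$
\begin{equation}
\theta(y^n)\le\frac{4C_0}{(1-e^{-\ell})\sqrt{n\gamma/2}}\triangleq\frac{C_1}{\sqrt n}.
\end{equation}
For $n\ge C_1^2$, we may thus take $w=C_1/\sqrt n$ on $\mathcal G$ and $w=1$ elsewhere. Since $\PP[A/w\le x]\le\PP[A\le C_1x/\sqrt n]+\eta_n$, we have $a_w(u)\ge(\sqrt n/C_1)\,a(u-\eta_n)$ for $u>\eta_n$. A change of variable in~\eqref{eq:JF} now gives
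\begin{equation}
J_w(m)\ge\frac{\sqrt n}{C_1}J(m-\eta_n)\ge c_2n^{\kappa}e^{G_n(m)},\qquad m\in[\eps-\delta/2,\eps+\delta]
\end{equation}
for some $c_2>0$ and all large $n$. The lower-bound argument of Appendix~\ref{app:size}, applied to $J_w$ with $\kappa+1/2$ in place of $\kappa$, and Theorem~\ref{thm:w} yield~\eqref{eq:a3}.

\section{Proof of Corollary~\ref{cor:awgn}}\label{app:awgn}
For $\sigma_0>0$, the proofs of~\eqref{eq:a1} and~\eqref{eq:a2} use the product structure only through~\eqref{eq:quant}. It therefore suffices to verify~\eqref{eq:quant}. The variable $-\log B=nP+2\,\mathrm{Re}\langle X^n,Z^n\rangle$ is normal with mean $nP$ and variance $2nP$. This gives the expansion of $b$ with $D_1=P$ and $\sigma_1=\sqrt{2P}$.

By rotational invariance,
\begin{equation}
\frac{\dd P_{Y^n}}{\dd Q_{Y^n}}(y^n)=e^{-nP}\,\E\big[\cosh(2\|y^n\|\,\mathrm{Re}X_1)\big]
\end{equation}
which increases with $\|y^n\|$. Thus $1/a(u)$ is the value of this function at $\|y^n\|^2=r_n(u)$, where $r_n(u)$ is the $(1-u)$-quantile of $\|Y^n\|^2$. Now $\|Y^n\|^2$ is distributed as a sum of $n$ independent copies of $|\sqrt P+Z_1|^2$, which has mean $1+P$, variance $1+2P$, and a bounded density. By the Berry-Esseen theorem, uniformly on compact subsets of $(0,1)$,
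\begin{equation}
r_n(u)=n(1+P)+\sqrt{n(1+2P)}\,Q^{-1}(u)+O(1).
\end{equation}

Let $P^*\triangleq\mathcal{CN}(0,(1+P)\mathsf I_n)$. Both $P_{Y^n}$ and $P^*$ are rotationally invariant, so $\dd P_{Y^n}/\dd P^*$ is the ratio of the two densities of $\|Y^n\|^2$. Under $P^*$, too, $\|Y^n\|^2$ is a sum of $n$ i.i.d.\ variables with mean $1+P$, finite variance, and a bounded density. For such sums, the standardized density converges uniformly to $\phi$~\cite[Sec.~XV.5]{feller}. Both densities are therefore of order $n^{-1/2}$ at $r_n(u)$, and $\log(\dd P_{Y^n}/\dd P^*)=O(1)$ there. Adding $\log(\dd P^*/\dd Q_{Y^n})$, we obtain
\begin{equation}
-\log a(u)=\frac P{1+P}\,r_n(u)-n\log(1+P)+O(1).
\end{equation}
This is the expansion of $a$ in~\eqref{eq:quant}, with $D_0=P-\log(1+P)$ and $\sigma_0=P\sqrt{1+2P}/(1+P)$.

\end{document}
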